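# First-Order Optimal Stopping Rules for Sequential Identity Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential identity test reads i.i.d. samples from an unknown distribution $p$. It should stop quickly if $p$ differs from a known distribution $q$, and it should stop with probability at most $\alpha$ if $p=q$. Daskalakis and Kawase gave a test on $n$ symbols that stops after $O(\sqrt n\,d^{-2}\log\log(1/d))$ samples with constant probability, where $d$ is the unknown total variation distance. Later work found the worst-case order.

We solve the problem to first order for each reference. Fix any $q$ on a finite or countable alphabet, other than a point mass. As $t\to\infty$, one stopping rule detects by time $t$ all distances above $(1+o(1))\,r_q(t,\log\log t)$, where $r_q$ is the value of an explicit concave program. No rule improves the leading constant, except on a vanishing fraction of the dyadic time scales. This follows from two finite-sample theorems that are uniform in $q$. They show that a Kraft inequality characterizes the achievable radii, up to a factor $1\pm\eta$ and an explicit additive error, when the error probability allotted to each time scale is small enough. We deduce the optimal stopping time as $d\to0$, with its constant, for references with $\sum_i q_i^{2/3}<\infty$ and for Zipf laws with exponent in $(1,3/2)$.

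**Keywords and phrases** property testing, sequential hypothesis testing, instance optimality, law of the iterated logarithm

## 1 Introduction

Identity testing asks whether samples come from a given distribution $q$. In its usual form, the tester is told which distance it must detect, and it fixes the sample size accordingly. In the sequential form no distance is given. The tester may look at the data for as long as it likes, and we measure how soon it rejects as a function of the true distance $d=d_{\mathrm{tv}}(p,q)$.

Daskalakis and Kawase [5] proved that $O(\sqrt n\,d^{-2}\log\log(1/d))$ samples suffice on $n$ symbols. They also proved that no rule always stops within $\frac1{16}d^{-2}\log\log(1/d)$ samples with probability $2/3$, even for a fair coin. Fawzi, Flammarion, Garivier and Oufkir [8] found the worst-case rates up to constant factors. In those rates $\sqrt n$ is multiplied only by the square root of the iterated logarithm. For one-parameter families the iterated logarithm is classical [7, 13, 14], and [1] treats general tests of power one. For uniform $q$, Blanc, Canonne and Waingarten [2] compete within polylogarithmic factors with a tester that knows $p$ up to relabeling.

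The dependence on $q$ has mostly been studied for a fixed sample size, starting with Valiant and Valiant [15]. Zhang [16] recently determined that sample complexity up to universal constant factors, for every reference, distance and error probability. Repeating such a test at doubling times gives a stopping rule, but neither its constant nor a sequential lower bound. For a fixed sample size, sharp constants are known for uniform $q$ in several regimes [9, 10]. Dang, McKelvie, Valiant and Wang [4] compute the best additive test for general $q$ numerically, with a lower bound in the limit where every symbol is split into infinitely many copies.

We ask for the best sequential guarantee for each $q$, including its constant. Our results are as follows.

1. Theorems 1 and 2 characterize the distances that one rule can detect at all times simultaneously. Radii $r_q(t,L_j)$, for $t$ in the $j$-th dyadic block, are achievable at level $\alpha$ if and only if $\sum_j e^{-L_j}\le\alpha$. This holds when the $L_j$ exceed a constant, up to a factor $1\pm\eta$ and an explicit additive error.
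2. For each fixed $q$ the additive error is asymptotically negligible. Corollary 3 is the resulting law of the iterated logarithm, with exact constant. It assumes nothing about the tail of $q$.
3. Corollary 4 gives the optimal stopping time within $1+o(1)$ for two families of references. Corollary 5 is a finite-sample bound that implies the upper bound of [5].

**Ideas from earlier work.** Our program has a deterministic "tilt" and a random "hiding" term, and it omits the heaviest symbol from the latter. This decomposition appears, up to constants, in [16] and in constant-error work cited there. So does the use of one multiplier together with an inequality for a single symbol. Reading a test and a prior off the same extremal problem is the method of Ingster and Suslina [11]; see also [4]. The two-point priors come from [10, 12], and the functions $\psi$ and $h$ below are implicit in the exponents of Huang and Meyn [10]. Statistics with a quadratic center and milder tails are used in [9], and mixture likelihood ratios go back to Robbins [13]. Our lower bound refines the disjoint-window argument of [5].

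The new steps are a test and a prior that lose no constant factor for a general $q$, and a way of combining the time scales that loses none either.

### 1.1 Model

Let $\Sigma$ be finite or countable. Throughout, the *reference* $q$ is a distribution on $\Sigma$ that is not a point mass, and logarithms are natural. Write $z_+=\max(z,0)$, $z_-=(-z)_+$, and
$$d=d_{\mathrm{tv}}(p,q)=\sum_i(q_i-p_i)_+ .$$
A *stopping rule* is a possibly randomized stopping time $\tau$ for a sequence of i.i.d. samples from $p$. It has *level* $\alpha\in(0,1)$ if $\Pr_q[\tau<\infty]\le\alpha$. The proper rules of [5] are those of level $1/3$.

Let $i_*$ be a heaviest symbol, let $q_*$ be its mass, and let $\Sigma'=\{i\ne i_*:q_i>0\}$. Define
$$\sigma^2=\sup_{A\subseteq\Sigma}q(A)(1-q(A)),\qquad h(v)=(1+v)\log(1+v)-v,\qquad \psi(v)=\begin{cases}\sqrt v/2,&0\le v\le1,\\ v/(1+v),&v\ge1.\end{cases}$$
For $t,L>0$, the *radius* is
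$$r_q(t,L)=\max\Big\{\sigma^2x+\sum_{i\in\Sigma'}q_i\psi(v_i)\ :\ x,v_i\ge0,\ \ \frac{t\sigma^2x^2}{2}+\frac{t^2}{2}\sum_{i\in\Sigma'}q_i^2h(v_i)\le L\Big\}.\tag{1}$$
Here $x$ is the size of a tilt of $q$, and $v_i$ is the variance of a random relative change of $q_i$. The objective is the distance gained. The constraint approximates the relative entropy revealed by $t$ samples. Our additive error is
$$\Delta_q(t,L)=\Big(\frac1t\sum_{i\in\Sigma}\min\{\sigma^2,Lq_i\}\Big)^{1/2}+\frac Lt .$$
We drop the subscript $q$, and also the arguments when they are clear. Finally, $\|q\|_{2/3}=(\sum_iq_i^{2/3})^{3/2}$.

### 1.2 Our results

In both theorems $J$ is an arbitrary set of nonnegative integers.

**Theorem 1 (Lower bound).** *For all $\eta,\beta\in(0,1)$ there is $C=C(\eta,\beta)$ such that the following holds for every reference $q$ and every rule $\tau$ of level $\alpha$. For $j\in J$, let $t_j\in[2^j,2^{j+1})$ be an integer and let $L_j\ge C$. Suppose that, for each $j\in J$,*
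$$\Pr_p[\tau\le t_j]\ge\alpha+\beta\quad\text{whenever}\quad |d_{\mathrm{tv}}(p,q)-r(t_j,L_j)|\le\eta\,r(t_j,L_j)+C\Delta(t_j,L_j).$$
*Then $\sum_{j\in J}e^{-L_j}\le\alpha$.*

**Theorem 2 (Upper bound).** *For all $\eta,\beta\in(0,1)$ there is $C=C(\eta,\beta)$ such that the following holds for every reference $q$. If $L_j\ge C$ for $j\in J$ and $\sum_{j\in J}e^{-L_j}\le\alpha$, then there is a deterministic rule $\tau$ of level $\alpha$ such that, for all $j\in J$ and all integers $t\in[2^j,2^{j+1})$,*
$$\Pr_p[\tau\le t]\ge1-\beta\quad\text{whenever}\quad d_{\mathrm{tv}}(p,q)\ge(1+\eta)\,r(t,L_j)+C\Delta(t,L_j).$$

For a fixed $q$ we have $\Delta=o(r)$ as soon as $L\to\infty$ and $L=o(t)$. With $|J|=1$, the theorems therefore also give the sharp constant for tests with a fixed sample size and level $e^{-L}$ in that regime. For stopping rules they give the following.

**Corollary 3 (Exact law of the iterated logarithm).** *Fix a reference $q$ and $\alpha\in(0,1)$, and let $\rho(t)=r_q(t,\log\log t)$.*

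*(a) There is a rule of level $\alpha$ such that, for every $\eta>0$,*
$$\inf\{\Pr_p[\tau\le t]:d_{\mathrm{tv}}(p,q)\ge(1+\eta)\rho(t)\}\to1\qquad(t\to\infty).$$

*(b) Let $\tau$ be any rule of level $\alpha$, and let $\eta,\beta\in(0,1)$. For all but $O(N^{1-\eta/8})$ of the indices $j\le N$, every integer $t\in[2^j,2^{j+1})$ admits a $p$ with*
$$|d_{\mathrm{tv}}(p,q)-\rho(t)|\le\eta\rho(t)\quad\text{and}\quad\Pr_p[\tau\le t]<\alpha+\beta .$$

Call $k(d)$ an *optimal stopping time* for $q$ if two conditions hold for every $\alpha$, as $d=d_{\mathrm{tv}}(p,q)\downarrow0$:

- Some rule of level $\alpha$ has $\Pr_p[\tau\le(1+\eta)k(d)]\to1$ uniformly in $p$, for every $\eta>0$.
- Every rule of level $\alpha$ has $\liminf\Pr_p[\tau\le(1-\eta)k(d)]\le\alpha$, for every $\eta>0$.

**Corollary 4 (Optimal stopping times).** *(a) If $\|q\|_{2/3}<\infty$, then $k(d)=2\sigma^2d^{-2}\log\log(1/d)$ is an optimal stopping time.*

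*(b) Let $q_i=c\,i^{-\gamma}$ for $i\ge1$, with $1<\gamma<3/2$. For $u>0$ let $v(u)$ solve $\log(1+v)=u^\gamma\psi'(v)$, and put*
$$a_\gamma=\int_0^\infty u^{-\gamma}\psi(v(u))\,du,\qquad b_\gamma=\int_0^\infty u^{-2\gamma}h(v(u))\,du .$$
*Then an optimal stopping time is*
$$k(d)=\frac1c\sqrt{\frac{2\log\log(1/d)}{b_\gamma}}\ \Big(\frac{c\,a_\gamma}{d}\Big)^{\frac{2\gamma-1}{2\gamma-2}} .$$

For a fair coin, part (a) replaces the $1/16$ of [5] by the classical constant $1/2$. In part (b) the iterated logarithm appears only under a square root.

**Corollary 5 (Finite-sample bound).** *For every $\beta\in(0,1)$ there is $C$ such that, for every reference with $\|q\|_{2/3}<\infty$ and every $\alpha\le1/2$, some rule of level $\alpha$ satisfies, for all $p\neq q$,*
$$\Pr_p\Big[\tau\le C\,\frac{\|q\|_{2/3}\sqrt\ell+\ell}{d^2}\Big]\ge1-\beta,\qquad \ell=\log\frac1\alpha+\log\log\frac ed .$$

Since $\|q\|_{2/3}\le\sqrt n$, this contains the upper bound on the stopping time in [5, Theorem 2]. A bound of this order can also be obtained from [16] by doubling.

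The theorems also apply to growing alphabets. For uniform $q$ on $n$ symbols, with $L\to\infty$ and $L=o(\min\{n,t\})$, the program (1) gives $r\sim\psi(h^{-1}(2nL/t^2))$, and $\Delta=o(r)$. This agrees with the exponent of [10]. For small radius it reads $t\sim\sqrt{nL}/(2r^2)$.

**Scope.** We determine the radius at a given time. To convert it into a time within $1+o(1)$ one needs some regularity of $\rho$, as in Corollary 4. In that respect our results are incomparable with the exact-distance bounds of [16]. If $q$ varies with $t$ so that $\Delta$ is not $o(r)$, for example if $q$ is uniform on about $L$ symbols, we do not determine the constant. We do not treat the two-sample problem.

## 2 Known Results and Preliminaries

### 2.1 Standard inequalities

In the *Poisson model* with parameter $t$, the counts $X_i\sim\mathrm{Poi}(tp_i)$ are independent. We write $\lambda_i=tq_i$. We use Pinsker's inequality and the following two standard facts (see [3]).

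- If $X\sim\mathrm{Poi}(\mu)$, then $\operatorname{Var}f(X)\le\mu\,\mathbb E(f(X+1)-f(X))^2$ (Poincaré inequality).
- If $|f|\le1$ and $f$ vanishes outside $S$, then (Bernstein's inequality)
$$\Pr_q\Big[\big|\textstyle\sum_if(i)(X_i-\lambda_i)\big|\ge z\Big]\le2\exp\Big(-\dfrac{z^2}{2tq(S)+z}\Big).$$

For $v\ge0$ and $z\ge-1$ we have the elementary bounds
$$\frac{v^2}{2(1+v/3)}\le h(v)\le v\log(1+v),\qquad h(z)\le\frac{z^2}2(1+z_-),\qquad(1+z)\log^2(1+z)\le z^2.\tag{2}$$
The function $\psi$ is increasing, concave, bounded by $1$, and continuously differentiable on $(0,\infty)$. In particular $v\psi'(v)\le\psi(v)$. By the first bound in (2), the ratio $\psi^4/h$ is at most $1/6$ on $(0,1]$. On $[1,\infty)$ it is at most $2\cdot\frac{v^2}{(1+v)^3}\cdot\frac{1+v/3}{1+v}\le\frac{16}{81}$. Hence $\psi^4\le h/4$.

We also have
$$1-q_*\le\tfrac92\sigma^2.\tag{3}$$
Indeed, if $q_*\ge1/3$ then $\sigma^2\ge(1-q_*)/3$. Otherwise some set has mass in $[1/3,2/3]$, and $\sigma^2\ge2/9$.

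### 2.2 The program

**Lemma 6.** *(a) Both $r$ and $\Delta$ are nonincreasing in $t$ and nondecreasing in $L$. For $0<c\le1$, $r(t/c,cL)\ge c^3r(t,L)$ and $\Delta(t/c,cL)\ge c^3\Delta(t,L)$.*

*(b) For every feasible point of (1) and every $S\subseteq\Sigma'$,*
$$\sum_{i\in S}q_i\psi(v_i)\le\Big(\sum_{i\in S}q_i^{2/3}\Big)^{3/4}\Big(\frac L{2t^2}\Big)^{1/4}\le\sqrt{\frac{q(S)}t}\,\Big(\frac{|S|L}2\Big)^{1/4}.$$
*Moreover,*
$$0\le r-\sigma\sqrt{2L/t}\le\min\{1-q_*,\ \|q\|_{2/3}^{1/2}L^{1/4}t^{-1/2}\}.\tag{4}$$

*(c) If $L\ge1$, then $\Delta\le2r+L/t$. For fixed $q$, $\Delta/r\to0$ as $L\to\infty$ and $L/t\to0$.*

*Proof.* For (a), multiply $x$ and all $v_i$ by $c^3$, and use the convexity of $h$ and the concavity of $\psi$. The claim for $\Delta$ is immediate.

The first display in (b) follows from Hölder's inequality and $\psi^4\le h/4$. It gives (4), because the largest feasible value of $\sigma^2x$ is $\sigma\sqrt{2L/t}$.

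For (c), inequality (3) gives $\sum_i\min\{\sigma^2,Lq_i\}\le\frac{11}2L\sigma^2$. For fixed $q$ this sum is $o(L)$ by dominated convergence. Now use $r\ge\sigma\sqrt{2L/t}$. ∎

**Lemma 7.** *The maximum in (1) is attained, with equality in the constraint, at a point $x=\theta>0$, $v_i>0$ that satisfies*
$$\lambda_i\log(1+v_i)=2\theta\psi'(v_i)\qquad(i\in\Sigma').\tag{5}$$
*With $\omega_i=\theta\lambda_i\psi(v_i)-\lambda_i^2h(v_i)/2$, we have*
$$\omega_i\ge\theta\lambda_i\big(\psi(v_i)-v_i\psi'(v_i)\big)\ge0,\qquad t\theta r-L=\frac{t\theta^2\sigma^2}2+\sum_{i\in\Sigma'}\omega_i,\tag{6}$$
$$L\le t\theta r,\qquad t\theta^2\sigma^2\le2L,\qquad\lambda_i\min\{v_i,v_i^2\}\le\theta.\tag{7}$$

*Proof.* For each $\theta>0$, equation (5) has a unique root $v_i$, which is continuous in $\theta$. By (2) and (5),
$$\lambda_i^2h(v_i)/2\le\theta\lambda_iv_i\psi'(v_i)\le\theta\lambda_i .$$
So the left side of the constraint at $(\theta,(v_i))$ is continuous in $\theta$, and it ranges from $0$ to $\infty$. Choose $\theta$ so that it equals $L$.

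This point maximizes, coordinate by coordinate, the concave function "$t\theta$ times the objective minus the left side of the constraint". It is therefore optimal. Statement (6) and the first two bounds in (7) follow.

If $v_i\ge1$, then (5) gives $\lambda_iv_i=2\theta v_i/((1+v_i)^2\log(1+v_i))\le\theta/(2\log2)$. If $v_i\le1$, it gives $\lambda_iv_i^2=\theta v_i^{3/2}/(2\log(1+v_i))\le\theta/(2\log2)$. ∎

### 2.3 A partition of the alphabet

In the lemmas below, $0<\eta\le1/100$ and $V=1/\eta$. We fix $\zeta=\zeta(\eta)\le\eta^4/16$ small enough for Lemma 9. The letter $C$ denotes constants that depend only on $\eta$ and $\beta$, and $L$ is assumed to exceed such a constant. From now on $\theta$ and $v_i$ are those of Lemma 7.

Define the *head*
$$B=\{i_*\}\cup\{i:q_i\ge\sigma^2/(\zeta L)\},$$
and split $\Sigma'\setminus B$ into
$$G=\{v_i\le V,\ \lambda_iv_i\le\zeta\},\qquad M=\{v_i\le V,\ \lambda_iv_i>\zeta\},\qquad T=\{v_i>V\}.$$
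Put $\kappa=\sqrt{Lq(B^c)/t}+L/t$. By (2), $v^2\le3Vh(v)$ for $v\le V$. Hence
$$\sum_{i\in\Sigma'}\lambda_i^2\min\{v_i,V\}^2\le6VL.\tag{8}$$

**Lemma 8.** *If $\theta>\zeta$, then $1-q_*\le CL/t$ and $r\le CL/t$. If $\theta\le\zeta$, then $G$ is finite, $|B|\le5\zeta L$, $|M|\le CL$, $\kappa\le\min\{C\Delta,\eta/4\}$, and*
$$\sum_{i\in(B\setminus\{i_*\})\cup M}q_i\psi(v_i)\le\eta r+C\kappa.\tag{9}$$

*Proof.* If $\theta>\zeta$, then $\sigma^2\le2L/(t\zeta^2)$ by (7). The claims follow from (3) and (4).

Let $\theta\le\zeta$. By (5), $\lambda_i$ is bounded away from zero on $G$, so $G$ is finite. By (3), $|B|\le1+\frac92\zeta L\le5\zeta L$. By (8), $|M|\le6VL/\zeta^2$.

For $i\notin B$ we have $\zeta Lq_i\le\min\{\sigma^2,Lq_i\}$, so $\kappa\le\Delta/\sqrt\zeta$. Also $r\le\theta\sigma^2+1\le2$, so $L/t\le2\zeta$ by (7). Thus $\kappa\le\eta/4$.

Finally apply Lemma 6(b). The set $M$ contributes at most $C\kappa$ to (9). By (3), the set $B\setminus\{i_*\}$ contributes at most $\frac32(\frac52\zeta)^{1/4}\sigma\sqrt{2L/t}\le\eta r$. ∎

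## 3 Lower bound

We first compute the cost of hiding one symbol. For $v>0$ define a random variable $y(v)$ as follows. If $v\le1$, it equals $\pm\sqrt v$ with equal probabilities. If $v>1$, it equals $v$ with probability $1/(1+v)$, and $-1$ otherwise. In both cases
$$\mathbb Ey=0,\qquad\mathbb Ey^2=v,\qquad\mathbb Ey_-=\psi(v).$$

**Lemma 9.** *The following holds if $\zeta$ is small enough in terms of $\eta$. Let $v\le V$ and $\lambda v\le\zeta$, and let $X\sim\mathrm{Poi}(\lambda(1+y))$ given $y=y(v)$. Then the log-likelihood ratio of the law of $X$ to $\mathrm{Poi}(\lambda)$, evaluated at $X$, has mean at most $(1+\eta)\lambda^2h(v)/2$ and variance at most $\lambda^2v^2$.*

*Proof.* Put $\xi=\lambda v$. The likelihood ratio is $1+W(x)=\mathbb E[e^{-\lambda y}(1+y)^x]$. Write $\mathbb E_0$ for expectation under $\mathrm{Poi}(\lambda)$, and let $y'$ be an independent copy of $y$. Since $|yy'|\le Vv$,
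$$\mathbb E_0W^2=\mathbb Ee^{\lambda yy'}-1\le\tfrac12\xi^2e^{V\xi}\le\xi^2 .$$
The variance bound follows from the last inequality in (2). The mean equals $\mathbb E_0h(W)$, and we bound it in two cases.

*Case $v\le\eta$.* We claim that $W\ge-\xi$. Jensen's inequality gives $W(0)\ge0$. For $x\ge1$, apply Jensen's inequality under the law of $y$ reweighted by $1+y$:
$$1+W(x)\ge\exp\big(-\lambda v+(x-1)\,\mathbb E[(1+y)\log(1+y)]\big)\ge e^{-\xi}.$$
This proves the claim. By (2),
$$\mathbb E_0h(W)\le\tfrac14(1+\xi)e^{V\xi}\lambda^2v^2\le(1+\xi)e^{V\xi}(1+\eta/3)\,\lambda^2h(v)/2 ,$$
which suffices for small $\zeta$.

*Case $v>\eta$.* Now $\lambda\le\zeta/\eta$. With implied constants depending only on $V$,
$$W(0)=O(\lambda^2),\qquad W(1)=O(\lambda),\qquad W(2)=v+O(\lambda),\qquad|W(x)|\le e(1+V)^x .$$
Since $h(z)\le z^2$, the values $x\ne2$ contribute $O(\lambda^3)$ to $\mathbb E_0h(W)$. Hence $\mathbb E_0h(W)=\frac{\lambda^2}2(h(v)+O(\lambda))$. As $h(v)\ge h(\eta)$, this again suffices for small $\zeta$. ∎

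It is convenient to pass to continuous time. Given a finite measure $\nu$ on $\Sigma$, let each symbol $i$ arrive according to an independent Poisson process of rate $\nu_i$. The successive symbols are i.i.d. from $\nu/\nu(\Sigma)$. Let $Q$ be the law of the process when $\nu=q$. Events may also depend on independent internal randomness of the tester.

**Lemma 10.** *There is $C$ such that, whenever $L\ge C$ and $r(t,L)>C\Delta(t,L)$, there is a random measure $\nu$ with the following properties. Write $p=\nu/\nu(\Sigma)$, and let $P$ be the law of the process, averaged over $\nu$.*

*(i) With probability at least $1-\beta$, $\nu(\Sigma)\ge1-\eta$ and $|d_{\mathrm{tv}}(p,q)-r|\le3\eta r+C\Delta$.*

*(ii) $P(E)\le\beta+e^{(1+2\eta)L}Q(E)$ for every event $E$ determined by time $t$.*

*(iii) $P(E)\le Q(E)+\sqrt{L/m}$ for every integer $m\ge1$ and every event $E$ determined by time $t/m$.*

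*Proof.* By Lemma 8 we have $\theta\le\zeta$. Choose $A_0$ with $q(A_0)(1-q(A_0))\ge(1-\eta)\sigma^2$, and let $A=A_0\cap B$. Choose a finite $T'\subseteq T$ with $q(T')\ge(1-\eta)q(T)$. Let $\bar v_i=\min\{v_i,V\}$, and define
$$\nu_i=\begin{cases}q_i\big(1+\theta(q(A)-\mathbf 1_A(i))\big),&i\in B,\\ q_i(1+y_i),&i\in G\cup T',\\ q_i,&\text{otherwise,}\end{cases}$$
where the $y_i$ are independent and distributed as $y(\bar v_i)$. We have $\lambda_i\bar v_i\le\zeta$ on $G\cup T'$; on $T'$ this follows from (7).

(i) Let $Z=\sum_i(q_i-\nu_i)_+$. Then
$$\mathbb EZ=\theta q(A)(1-q(A))+\sum_{i\in G\cup T'}q_i\psi(\bar v_i)\le r .$$
By (3) and (7), $\theta q(B^c)\le3\kappa$. So the first term is at least $(1-\eta)\theta\sigma^2-3\kappa$. Since $\psi(V)\ge1-\eta$, the set $T'$ contributes at least $(1-2\eta)q(T)$. Together with (9), this gives $\mathbb EZ\ge(1-3\eta)r-C\kappa$.

Next, $|\mathbb E\nu(\Sigma)-1|=\theta q(A)q(B^c)\le3\kappa$. Both $Z$ and $\nu(\Sigma)$ have variance at most
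$$\sum_{i\in G\cup T'}q_i^2\bar v_i\le q(B^c)/t\le\kappa^2/L .$$
So, with probability at least $1-2/L$, both are within $\kappa$ of their means. On this event,
$$|d_{\mathrm{tv}}(p,q)-Z|\le\|p-\nu\|_1=|\nu(\Sigma)-1|\le4\kappa\le\eta .$$
Since $\kappa\le C\Delta$, this proves (i).

(ii) The log-likelihood ratio of $P$ to $Q$ up to time $t$ is a finite sum over symbols, and its terms are independent under $P$. Consider $i\in B$, and put $z_i=\theta(q(A)-\mathbf 1_A(i))$. By (2), its term has mean $\lambda_ih(z_i)\le(1+\eta)\lambda_iz_i^2/2$ and variance at most $\lambda_iz_i^2$. Also $\sum_{i\in B}\lambda_iz_i^2\le t\theta^2\sigma^2$.

Lemma 9 covers the other symbols. By the constraint in (1) and by (8), the sum has mean at most $(1+\eta)L$ and variance at most $(2+6V)L$. For large $L$, it therefore exceeds $(1+2\eta)L$ with $P$-probability at most $\beta$. This proves (ii).

(iii) Cut $[0,t]$ into $m$ equal intervals. The corresponding pieces of the process are identically distributed under $P$, and i.i.d. under $Q$. Relative entropy with respect to a product measure is superadditive. Hence the relative entropy of the first piece is at most $2L/m$. Apply Pinsker's inequality. ∎

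Parts (ii) and (iii) force a successful rule to spend some of its level inside a window of times. The windows of different scales may overlap, but a window spans only $O(\log L)$ dyadic scales. This is cheap compared with a slack of $e^{\eta L}$.

**Proof of Theorem 1.** Denote the parameters of the theorem by $\eta_0,\beta_0,C_0$. Use Lemma 10 with $\eta=\eta_0/100$ and $\beta=\beta_0/5$, and take $C_0$ large. Feed the symbols of the continuous-time process to the rule. Let $\tilde\tau$ be the time at which it stops, so that $Q(\tilde\tau<\infty)\le\alpha$.

Fix $j\in J$. The distribution $p=q$ is rejected with probability at most $\alpha$, so it cannot satisfy the distance condition in the theorem. Therefore $r(t_j,L_j)>C_0\Delta(t_j,L_j)$. By (4), this implies $t_j>L_j$.

Put $s_j=t_j/(1-\eta)^2$ and $L_j'=(1-3\eta)L_j$. By Lemma 6(a),
$$(1-9\eta)\,r(t_j,L_j)\le r(s_j,L'_j)\le r(t_j,L_j),\qquad\Delta(s_j,L'_j)\le\Delta(t_j,L_j).$$
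So Lemma 10 applies to $(s_j,L_j')$. Let $P$ be the law that it provides.

On the event in (i), $p$ satisfies the distance condition in the theorem. On the same event, the number of arrivals by time $s_j$ is Poisson with mean at least $t_j/(1-\eta)$. It falls below $t_j$ with probability at most $1/(\eta^2t_j)\le\beta$. Hence
$$P(\tilde\tau\le s_j)\ge\alpha+3\beta .$$
Let $m_j=\lceil L_j/\beta^2\rceil$ and $I_j=(s_j/m_j,\,s_j]$. By (iii), $P(\tilde\tau\le s_j/m_j)\le\alpha+\beta$. Thus $P(\tilde\tau\in I_j)\ge2\beta$, and (ii) gives
$$Q(\tilde\tau\in I_j)\ge\beta e^{-(1-\eta)L_j}.$$
Summing over $j$, we obtain
$$\sum_{j\in J}e^{-L_j}\le\frac1\beta\sum_{j\in J}e^{-\eta L_j}Q(\tilde\tau\in I_j)\le\frac\alpha\beta\,\sup_{s>0}\sum_{j:\,s\in I_j}e^{-\eta L_j}.$$

It remains to show that the supremum is at most $\beta$. Suppose $s\in I_j$, and let $a=\lfloor\log_2(s_j/s)\rfloor\ge0$. Then $2^a<m_j\le2L_j/\beta^2$. Averaging this bound with $L_j\ge C_0$ gives $L_j\ge C_0/2+\beta^22^{a-2}$. For a given $s$, each value of $a$ arises from at most two indices $j$. The supremum is therefore at most
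$$2e^{-\eta C_0/2}\sum_{a\ge0}\exp(-\eta\beta^22^{a-2}),$$
and this is at most $\beta$ for large $C_0$. ∎

## 4 Upper bounds

### 4.1 A test for one sample size

The test has two parts. Linear statistics control the terms that are allowed to lose a constant factor. A family of likelihood ratios then attains the leading constant.

**Lemma 11.** *For all $K\ge1$ and $\beta\in(0,1)$ there is $C'$ such that the following holds for $L\ge1$. Let $\mathcal F$ consist of at most $e^{KL}$ functions $\Sigma\to[-1,1]$ that vanish outside $S$, and suppose $\mathbf 1_S\in\mathcal F$. Put $u=C'(\sqrt{Lq(S)/t}+L/t)$. In the Poisson model there is a test of level $e^{-L}$ that rejects with probability at least $1-\beta$ whenever*
$$\max_{f\in\mathcal F}\Big|\sum_if(i)(p_i-q_i)\Big|\ge u .$$

*Proof.* Reject if $|\sum_if(i)(X_i-\lambda_i)|\ge tu/2$ for some $f\in\mathcal F$. For large $C'$, Bernstein's inequality and a union bound give the level.

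Suppose the maximum equals $u'\ge u$. Then $p(S)\le q(S)+u'$, so the statistic of a maximizing $f$ has variance at most $t(q(S)+u')$. By Chebyshev's inequality, the test accepts with probability at most $4(q(S)+u')/(tu'^2)\le4/C'^2+4/C'$. ∎

The next lemma is the main step. It uses the likelihood ratio of a Gamma mixture of Poisson laws. The mean of its logarithm is convex in the true intensity, and near the null it has the curvature required by (5).

**Lemma 12.** *Let $i\in G$, and write $\lambda,v,\omega$ for $\lambda_i,v_i,\omega_i$. Define*
$$\varphi(x)=\lambda+\sum_{a=0}^{x-1}\log(1+av)-(x+1/v)\log(1+\lambda v).$$
*Then $\mathbb Ee^{\varphi(X)}=1$ for $X\sim\mathrm{Poi}(\lambda)$. There are a number $g\in[-\theta,\theta]$ and a function $D\ge0$ such that, for all $\mu\ge0$ and $X\sim\mathrm{Poi}(\mu)$,*
$$\mathbb E\varphi(X)\ge\eta D(\mu)+(1-2\eta)\theta(\lambda-\mu)_+-\omega+g(\mu-\lambda),\tag{10}$$
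$$\operatorname{Var}\varphi(X)\le C\big(\lambda^2v^2+D(\mu)+D(\mu)^{3/2}\big).\tag{11}$$

*Proof.* We have $e^{\varphi(x)}=\mathbb E[\Gamma^xe^{-\lambda(\Gamma-1)}]$, where $\Gamma$ has the Gamma law with mean $1$ and variance $v$. This proves the first claim.

Let $F(\mu)=\mathbb E\varphi(X)$ for $X\sim\mathrm{Poi}(\mu)$, and put $b=\log(1+v)$. Derivatives of $F$ are means of finite differences of $\varphi$, so
$$F'(\mu)=\mathbb E\log\frac{1+Xv}{1+\lambda v},\qquad F''(\mu)=\mathbb E\log\Big(1+\frac v{1+Xv}\Big)\ge\log(1+z_\mu),\qquad z_\mu=\frac v{1+\mu v}.\tag{12}$$
The inequality is Jensen's, since $x\mapsto\log(1+v/(1+xv))$ is convex. In particular $F$ is convex. Define
$$D(\mu)=F(\mu)-F(\lambda)-F'(\lambda)(\mu-\lambda)\ge0 .$$

*Behavior at $\lambda$.* We have $F'(0)=-\int_0^\lambda z_s\,ds$ and $F(0)+\lambda F'(0)=-\int_0^\lambda(\lambda-s)z_s\,ds$. Hence
$$F'(\lambda)=\int_0^\lambda(F''(s)-z_s)\,ds,\qquad F(\lambda)=\int_0^\lambda(\lambda-s)(F''(s)-z_s)\,ds .$$
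The function $z-\log(1+z)$ is increasing and $z_s\le v$. So (12) gives $F''(s)-z_s\ge-(v-b)$. Also $\lambda(v-b)\le\theta$ by (7), and $F'(\lambda)\le0$ by Jensen's inequality. Therefore
$$F(\lambda)\ge-\tfrac12\lambda^2(v-b),\qquad-\theta\le F'(\lambda)\le0.\tag{13}$$

*The mean.* Let $y_0=\max\{v,\sqrt v\}$ and $\Pi(y)=\psi'(v)(y-y_0)^2$. Then $\Pi(y)\ge y_-$ for $y\ge-1$. Indeed, for $v\le1$ we have $\Pi(y)+y=(y+\sqrt v)^2/(4\sqrt v)$. For $v\ge1$ we have $\Pi(y)+y=(1+y)(v^2+y)/(1+v)^2$. Direct substitution also gives
$$\Pi(0)=\psi(v)-v\psi'(v),\qquad-\tfrac12\le\Pi'(0)\le0 .$$

Consider the convex function
$$\Phi(y)=\frac{(1+\eta)D(\lambda(1+y))}{\theta\lambda}+\Pi(0)+\Pi'(0)y,\qquad y\ge-1 .$$
If $y\le y_0$ and $\mu=\lambda(1+y)$, then $\mu v\le\zeta(1+V)\le\eta$. By (12) and the concavity of the logarithm, $F''(\mu)\ge b/(1+\eta)$. Hence, by (5),
$$\Phi''\ge\lambda b/\theta=2\psi'(v)=\Pi''\quad\text{on }[-1,y_0].$$
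The functions $\Phi$ and $\Pi$ agree to first order at $0$. So $\Phi\ge\Pi$ on $[-1,y_0]$, and $\Phi'(y_0)\ge\Pi'(y_0)=0$. Convexity then gives $\Phi\ge0$ on $[y_0,\infty)$. Thus $\Phi(y)\ge y_-$ for all $y\ge-1$.

Multiply this inequality by $c\theta\lambda$, where $c=(1-\eta)/(1+\eta)\in[1-2\eta,1]$. We get
$$(1-\eta)D(\mu)\ge(1-2\eta)\theta(\lambda-\mu)_+-\theta\lambda\Pi(0)-c\theta\Pi'(0)(\mu-\lambda).$$
By (5), $\theta\lambda\Pi(0)+\frac12\lambda^2(v-b)=\omega$. Together with (13), this proves (10) with $g=F'(\lambda)-c\theta\Pi'(0)\in[-\theta,\theta/2]$.

*The variance.* By the Poincaré inequality,
$$\operatorname{Var}\varphi(X)\le\mu\,\mathbb E\log^2\frac{1+Xv}{1+\lambda v}.$$
By (12), $F''(s)\ge v/(1+v+sv)$, so
$$D(\mu)\ge\frac{v(\mu-\lambda)^2}{2(1+V+v\max\{\lambda,\mu\})}.$$

If $\mu v\le2$, the logarithm is at most $v|X-\lambda|$ in absolute value. The variance is then at most
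$$\mu v^2\big(\mu+(\mu-\lambda)^2\big)\le2\lambda^2v^2+(2V+2)v(\mu-\lambda)^2\le2\lambda^2v^2+CD(\mu).$$

If $\mu v>2$, then $\mu\ge2\lambda$, and so $D(\mu)\ge\mu/(4V+12)$. Since $\log^2(1+z)\le16\sqrt z$ for $z\ge0$, the variance is at most $\mu(16\sqrt{\mu v}+1)\le17\sqrt V\mu^{3/2}\le CD(\mu)^{3/2}$. This proves (11). ∎

**Lemma 13.** *There is $C$ such that, for $L\ge C$, some test in the Poisson model has level $2e^{-L}$ and rejects with probability at least $1-\beta$ whenever $d\ge(1+6\eta)r+C\Delta$.*

*Proof.* Suppose first that $\theta>\zeta$. Let $S=\Sigma\setminus\{i_*\}$, so that $d\le q(S)+|p(S)-q(S)|$. By Lemma 8, $q(S)\le CL/t$. Lemma 11 with $\mathcal F=\{\mathbf 1_S\}$ therefore detects every $p$ with $d\ge CL/t$, for a larger $C$.

Now let $\theta\le\zeta$. Let $\varphi_i,g_i,D_i$ be given by Lemma 12 for $i\in G$. Apply Lemma 11 with $S=B^c$ and the family consisting of $\mathbf 1_{B^c}$, the indicators of all subsets of $M$, and the function equal to $g_i/\theta$ on $G$ and zero elsewhere. By Lemma 8 this family has at most $e^{CL}$ members, and the resulting $u$ satisfies $u\le C\Delta$.

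For $A\subseteq B$, put $f_A(i)=q(A)-\mathbf 1_A(i)$ and
$$S_A=\sum_{i\in B}\Big(\theta f_A(i)X_i-\lambda_i\big(e^{\theta f_A(i)}-1\big)\Big)+\sum_{i\in G}\varphi_i(X_i).$$
Our test rejects if the linear test rejects, or if
$$\max_{A\subseteq B}S_A\ge L+|B|\log2 .$$
Since $\mathbb E_qe^{S_A}=1$ for each $A$, the level is at most $2e^{-L}$.

Let $d\ge(1+6\eta)r+4u$, and write $\delta=p-q$. By Lemma 11 we may assume
$$|\delta(B^c)|<u,\qquad\sum_{i\in M}(\delta_i)_-<u,\qquad\Big|\sum_{i\in G}g_i\delta_i\Big|<\theta u .$$
Take $A=\{i\in B:\delta_i<0\}$. Since $\delta(\Sigma)=0$,
$$\sum_{i\in B}f_A(i)\delta_i=\sum_{i\in B}(\delta_i)_--q(A)\delta(B^c).$$
Also $\sum_{i\in B}q_if_A(i)^2\le\sigma^2$ and $|f_A|\le1$. So the first sum in $S_A$ has mean at least
$$t\theta\Big(\sum_{i\in B}(\delta_i)_--u\Big)-\tfrac12e^\theta t\theta^2\sigma^2\ \ge\ t\theta\Big(\sum_{i\in B}(\delta_i)_--u\Big)-\tfrac12t\theta^2\sigma^2-\eta L .$$
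Let $\mathcal D=\sum_{i\in G}D_i(tp_i)$. By (10), the second sum has mean at least
$$\eta\mathcal D+(1-2\eta)t\theta\sum_{i\in G}(\delta_i)_--\sum_{i\in G}\omega_i-t\theta u .$$

We have $\sum_{i\in B\cup G}(\delta_i)_-\ge d-u-q(T)$. The loss $q(T)$ is paid for by the terms $\omega_i$ with $i\in T$. Indeed, for such $i$, (6) gives
$$\omega_i\ge\theta\lambda_i\frac{v_i^2}{(1+v_i)^2}\ge(1-2\eta)\,t\theta q_i .$$
Add the two means, and use the identity in (6) together with $L\le t\theta r$. This yields
$$\mathbb E_pS_A\ge L+\eta\mathcal D+t\theta\big((1-2\eta)d-(1+\eta)r-3u\big).$$
Moreover $|B|\log2\le\eta L\le\eta t\theta r$. By our assumption on $d$, the mean of $S_A$ therefore exceeds the threshold by at least $\eta Y$, where
$$Y=\mathcal D+t\theta d\ge L .$$

The first sum in $S_A$ has variance at most $t\theta^2(\sigma^2+d)\le2L+t\theta d$. By (8) and (11), the second has variance at most $C(L+\mathcal D+\mathcal D^{3/2})$. Thus $\operatorname{Var}_pS_A\le CY^{3/2}$. By Chebyshev's inequality, the test accepts with probability at most $C/(\eta^2\sqrt L)$. This is at most $\beta$ for large $L$. ∎

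### 4.2 The stopping rule

**Lemma 14.** *For all $\eta_0,\beta_0\in(0,1)$ there is $C$ such that, for every integer $t\ge1$ and every $L\ge C$, some deterministic test on exactly $t$ samples has level $e^{-L}$ and rejects with probability at least $1-\beta_0$ whenever $d\ge(1+\eta_0)r(t,L)+C\Delta(t,L)$.*

*Proof.* If $t<L$, then $\Delta>1$ and the claim is vacuous. Otherwise take $\eta=\eta_0/100$ and $\beta=\beta_0/4$. Draw $N\sim\mathrm{Poi}((1-\eta)t)$. If $N>t$, accept; this has probability at most $1/(\eta^2t)\le\beta$. Otherwise run the test of Lemma 13, with parameters $((1-\eta)t,L+2)$, on the first $N$ samples.

To remove the randomness, reject exactly when the conditional probability of rejection, given the $t$ samples, is at least $1/2$. This at most doubles both error probabilities. They are then at most $4e^{-L-2}\le e^{-L}$ and $4\beta$. For large $L$, Lemma 6(a) shows that the change of parameters multiplies $r$ and $\Delta$ by at most $(1-\eta)^{-3}$. ∎

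**Proof of Theorem 2.** Let $m=\lceil20/\eta\rceil$. For each $j\in J$, use the checkpoints $s=\lceil2^j(1+a/m)\rceil$ with $0\le a<m$. At checkpoint $s$, run the test of Lemma 14 on the first $s$ samples, with parameters $\eta/4$, $\beta$ and $L_j+\log m$. Stop at the first rejection. By a union bound, the level is at most $\sum_{j\in J}e^{-L_j}\le\alpha$.

Every integer $t\in[2^j,2^{j+1})$ has one of these checkpoints $s$ with $s\le t\le(1+1/m)s$. For large $C$ we also have $L_j+\log m\le(1+1/m)L_j$. By Lemma 6(a), the values of $r$ and $\Delta$ at this checkpoint are at most $(1+1/m)^3$ times their values at $(t,L_j)$. Since $(1+\eta/4)(1+1/m)^3\le1+\eta$, the theorem follows. ∎

### 4.3 Proofs of the corollaries

**Proof of Corollary 3.** For both parts, Lemma 6(c) lets us absorb $C\Delta$ into $o(\rho(t))$.

(a) For each integer $m\ge2$, apply Theorem 2 with $\eta=\beta=1/m$ and
$$L_j=C_m+(1+1/m)\log(j+1),\qquad j\ge0 .$$
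Choose $C_m$ so large that the theorem applies with level $\alpha2^{-m}$. By Lemma 6(a), this rule detects by time $t$ all distances above $((1+1/m)^4+o(1))\rho(t)$, with probability at least $1-1/m$. The minimum of these stopping times has level $\alpha$ and the required property.

(b) Let $J$ be the set of exceptional indices beyond a large constant. For $j\in J$, choose a time $t_j\in[2^j,2^{j+1})$ at which the conclusion fails, and put $L_j=(1-\eta/8)\log j$. By Lemma 6(a),
$$1-3\eta/8-o(1)\le r(t_j,L_j)/\rho(t_j)\le1 .$$
So Theorem 1 applies with $\eta/2$ in place of $\eta$. It gives $\sum_{j\in J}j^{-(1-\eta/8)}\le\alpha$, whence $|J\cap[1,N]|\le N^{1-\eta/8}$. ∎

**Proof of Corollary 4.** In both cases $k(d)$ is a negative power of $d$ times a power of $\log\log(1/d)$. By Corollary 3 it therefore suffices to show that $\rho(t)\to0$ and $k(\rho(t))\sim t$. Put $L=\log\log t$.

(a) By (4), $\rho(t)\sim\sigma\sqrt{2L/t}$, and the claim follows.

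(b) Define $N$ by $N^\gamma=ct/(2\theta)$. By (7), $N\to\infty$. Equation (5) says that $v_i=v(i/N)$. Let
$$f(u)=u^{-\gamma}\psi(v(u)),\qquad g(u)=u^{-2\gamma}h(v(u)).$$
By (2) and the equation defining $v(u)$, we have $g\le f$. Since $\psi^4\le h$, we also have $f^4\le u^{-2\gamma}g\le u^{-2\gamma}f$. Hence
$$0\le g\le f\le\min\{u^{-\gamma},u^{-2\gamma/3}\}.$$
This bound is decreasing, and it is integrable for $1<\gamma<3/2$. The functions $f$ and $g$ are continuous, so their Riemann sums converge:
$$\sum_{i\ge2}q_i\psi(v_i)\sim c\,a_\gamma N^{1-\gamma},\qquad\frac{t^2}2\sum_{i\ge2}q_i^2h(v_i)\sim\frac{c^2b_\gamma}2\,t^2N^{1-2\gamma}.$$
The second expression is at most $L$, and $2\gamma-1<2$. Hence $t/N\to0$.

The tilt contributes $O(tN^{-\gamma})$ to the objective and $O(t^3N^{-2\gamma})$ to the constraint. Both are negligible, because $t/N\to0$. Therefore
$$\rho(t)\sim c\,a_\gamma N^{1-\gamma},\qquad L\sim\tfrac12c^2b_\gamma t^2N^{1-2\gamma}.$$
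These imply $\log\log(1/\rho(t))\sim L$. Eliminating $N$ gives $t\sim k(\rho(t))$. ∎

**Proof of Corollary 5.** Let $R=\|q\|_{2/3}\ge1$ and $j_0=\lfloor\log_2R\rfloor$. Apply Theorem 2 with $\eta=1/2$ and
$$L_j=C+\log(1/\alpha)+2\log(2+|j-j_0|),\qquad j\ge0 .$$
We may assume $C\ge1$, and then $\sum_je^{-L_j}\le\alpha$.

Let $t=\lceil K(R\sqrt\ell+\ell)/d^2\rceil$ for a large constant $K$, and let $j=\lfloor\log_2t\rfloor$. Since $1\le t/R=O(K\ell/d^2)$, we have $L_j=O(\ell\log K)$. By (4) and Lemma 6(c), the distance that Theorem 2 requires at time $t$ is
$$O\Big(\sqrt{\frac{R\sqrt{L_j}+L_j}t}+\frac{L_j}t\Big)=O\Big(d\sqrt{\frac{\log K}K}\Big).$$
The implied constants depend only on $\beta$, so this is at most $d$ for large $K$. ∎
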